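# Minimax Identification of Wiener Systems with Noninvertible Nonlinearities and Gaussian Internal Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A Wiener system is studied in which white Gaussian noise of unknown variance enters between the subsystems and the output is measured exactly. The nonlinearity has Hölder smoothness $s$ and takes almost every value at most $k$ times. The minimax rate of its uniform recovery on a bounded interval is found for all $s$ and $k$. Let $\kappa=2k$ for odd $k$ and $\kappa=2k-1$ for even $k$. The rate is $n^{-\min(1/2,\,s/\kappa)}$, except that it is $(\log\log n/n)^{1/2}$ when $k$ is even and $s=\kappa/2$. One algorithm attains all these rates. It needs an upper bound on $k$, a bound on the impulse response, and one output level that the nonlinearity crosses at separated points of a known interval. The linear part is exponentially stable, has a nonzero first coefficient, and is of unknown order. Each of its coefficients is estimated at the rate $n^{-1/2}$. The input may be any nondegenerate zero-mean i.i.d. sequence with finite moments, provided that it takes infinitely many values or the impulse response is infinite. No input, even one generated by feedback, gives a better rate for the nonlinearity.**

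*Keywords*— **System identification, Wiener system, noninvertible nonlinearity, inverse regression, minimax rate, total positivity**

## I. Introduction

A Wiener system is a linear filter followed by a memoryless nonlinearity $m$. Greblicki [1] showed that $m$ can be recovered without a parametric model even if noise is added to the hidden signal. For a Gaussian input, Gaussian noise and an invertible $m$, the regression of the input on the output is a multiple of $m^{-1}$. He estimated this regression at the pointwise rate $n^{-1/3}$, assuming two derivatives, and outlined a method for the linear part.

Invertibility and the Gaussian input have been the two main restrictions of this theory; see Greblicki and Pawlak [4]. Greblicki [2] admits a general characteristic and recovers its invertible part. Pawlak, Hasiewicz and Wachel [12], Mzyk [11], and Greblicki [3] admit non-Gaussian inputs and noninvertible characteristics, but place the noise at the output.

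With internal noise, the regression of the output on the input gives only a Gaussian convolution of $m$. Song and Chen [13] invert this convolution and obtain consistency for polynomial $m$. In the corresponding nonparametric problem with an additional output error, the rates are logarithmic; see Meister [10]. Parametric models are treated by Hagenblad, Ljung and Wills [5]. For a smooth monotone characteristic and independent observations, the rate $n^{-1/2}$ is known from the theory of transformation models; see Horowitz [7].

In this paper we keep the noise model of [1], remove both restrictions, and determine the best possible accuracy under the assumptions of Section II. It depends on the smoothness $s$ of $m$ and on its *multiplicity* $k$, the largest number of times a typical value is taken. For Lipschitz characteristics the rates are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
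| rate | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/6}$ | $n^{-1/7}$ | $n^{-1/10}$ | $n^{-1/11}$ |

If $s\ge k$, the rate is $n^{-1/2}$. The bounds are uniform over the class of characteristics and over a bounded interval. They therefore hold at extrema, in dead zones, and where several branches merge.

We use several known ideas. Our statistics are cumulative inverse regressions, as in Zhu, Zhu and Feng [17]. The linear part is estimated from thresholded outputs, as with the binary sensors of Wang, Zhang and Yin [15]. Testing the difference of two sets against a function with the same sign pattern comes from the Markov moment problem; see Krein and Nudelman [9] and Karlin [8]. Moment matching, and rates that deteriorate as components merge, are familiar from finite mixtures; see Heinrich and Kahn [6] and Wu and Yang [16]. The main new tool is a pointwise stability inequality for level sets, Lemma 2, which requires no separation of their endpoints.

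## II. Identification Problem

The system is

$$W_t=\sum_{i\ge1}\theta_iU_{t-i},\qquad V_t=W_t+Z_t,\qquad Y_t=m(V_t).\tag{1}$$

Put $p=\lceil\log^2n\rceil$. We observe $Y_t$ and $X_t=(U_{t-1},\dots,U_{t-p})^T$ for $t=1,\dots,n$.

The noise is zero-mean, white, Gaussian and independent of the input. Its variance is positive and unknown. As in [1], the scale and sign of the hidden signal cannot be identified. We fix them by the convention $\operatorname{var}Z_t=1$, $\theta_1>0$. The unknown noise level is thereby absorbed in $\theta$.

The *a priori* information consists of an integer $\bar k\ge1$, a number $R\ge2$, and a level $y_0$. Let $\mathcal B$ be the family of unions of disjoint nondegenerate closed intervals with at most $\bar k$ finite endpoints in all. It includes $\emptyset$ and $\mathbb R$. The set of endpoints of $B$ is $\partial B$. Let $\mathcal T(R)$ consist of those $B\in\mathcal B$ for which $\partial B$ is nonempty, lies in $[-R,R]$, and has its points at least $1/R$ apart. Write

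$$A_y=\{v:m(v)\le y\}.$$

We make four assumptions.

**(A)** The $U_t$ are i.i.d., with zero mean, positive variance and finite moments of all orders. Their distribution is unknown.

**(B)** The response $\theta$ belongs to a compact set $\Theta\subset\ell^1$ whose members satisfy $\theta_1>0$ and $|\theta_i|\le R\rho^ii^{-2}$, for some $\rho<1$. If the input takes finitely many values, every member of $\Theta$ has infinitely many nonzero terms. Neither $\Theta$ nor $\rho$ is known.

**(C)** The function $m$ is continuous, and for almost every $y$ the equation $m(v)=y$ has at most $k$ solutions, where $k\le\bar k$. Let $s=\nu+\alpha$, with $\nu\ge0$ an integer and $0<\alpha\le1$. On $[-R-1,R+1]$, the derivatives of $m$ of orders $1,\dots,\nu$ are bounded by $L$, and
$$|m^{(\nu)}(v)-m^{(\nu)}(v')|\le L|v-v'|^\alpha.$$
The numbers $k,s,L$ are unknown.

**(D)** $A_{y_0}\in\mathcal T(R)$.

A function has at most countably many strict local extrema. Under (C), almost every level $y$ is therefore *regular*, by which we mean that $A_y\in\mathcal B$ and $A_y$ has at most $k$ endpoints. Every regular level strictly between $\inf m$ and $\sup m$ satisfies (D) for $R$ large enough. Likewise, every stable state space model satisfies the decay bound in (B) for some $R$ and $\rho$. Assumptions (A) and (B) imply that $W_t$ has infinite support.

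Let $\kappa=2k$ for odd $k$ and $\kappa=2k-1$ for even $k$, and define

$$r_n=\begin{cases}(\log\log n/n)^{1/2},&k\text{ even and }s=\kappa/2,\\ n^{-\min(1/2,\,s/\kappa)},&\text{otherwise.}\end{cases}\tag{2}$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $c,C$ may depend on $\bar k,s,L,R,\rho,\Theta$ and the input distribution, but not on $n,\theta,m$. The notation $\xi_n=O_P(a_n)$ means

$$\lim_{M\to\infty}\limsup_{n\to\infty}\,\sup_{\theta,m}P\{|\xi_n|>Ma_n\}=0,$$

with the supremum over all admissible systems, and with outer probability if needed. We write $\tilde O_P(a_n)$ for a quantity that is $O_P(n^\epsilon a_n)$ for every $\epsilon>0$. By (A), the largest observed $|U_t|$ is $\tilde O_P(1)$.

One reduction is used in Theorems 1 and 2 and in Lemma 4. Given the input, deleting the terms $i>p$ in (1) shifts the Gaussian vector $(V_1,\dots,V_n)$ by a vector of mean squared length $O(n\rho^{2p})$. This changes the law of the data by $o(1)$ in total variation. In those proofs we may thus assume that the data come from the truncated response. The sequence $(X_t,Z_t)$ then splits into $p$ subsequences, each of which is i.i.d.

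## III. Nonlinear Subsystem Identification

For a set $B$, let $G_B(w)=\int_B\phi(v-w)\,dv$. Given the input, the outputs are independent, and

$$P\{Y_t\le y\mid\text{input}\}=G_{A_y}(W_t).\tag{3}$$

Let $\hat\theta$ be the estimate defined in Section V. Put $\hat W_t=\hat\theta^TX_t$ and $\psi=\tanh$. We measure the misfit of a set $B$ at the level $y$ by

$$\Delta(y,B)=\max_{0\le j\le\bar k}\left|\frac1n\sum_{t=1}^n\psi(\hat W_t)^j\left[1\{Y_t\le y\}-G_B(\hat W_t)\right]\right|.\tag{4}$$

The terms containing the indicator estimate the regressions of $\psi(W_t)^j$ on $Y_t$, integrated up to $y$. The single inverse regression of [1] is thus replaced by $\bar k+1$ of them, and no kernel is needed.

To decide whether $m(v)\le y$, we ask whether $v$ belongs to the best fitting set. A tiny spurious interval around $v$ hardly changes (4), so we fit only sets whose endpoints are, jointly, not too close to $v$. For $B\in\mathcal B$, define

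$$\pi_B(v)=\prod_{x\in\partial B}\min(1,|x-v|).$$

Let $D_B(v)$ be the least $D\in[0,1]$ such that $B$ or its complement lies in $[v-D,v+D]$. If there is none, put $D_B(v)=1$.

We compare $\pi_B(v)$ with the sampling error of (4), which is smaller for rare events. Let $\mathcal H$ consist of $1$ and the numbers $n^{-1/(2j-1)}$ for even $j$, $2\le j\le\bar k$. For $n^{-1/3}\le u\le1$, put

$$\omega(u)=\log\Big(e+\min_{h\in\mathcal H}|\log(u/h)|\Big),\qquad \tau(u)=\sqrt{u\,\omega(u)/n}.$$

Extend $\tau$ continuously by constants outside this interval. As a function of $\log u$, $\log\omega$ is Lipschitz with constant $1/e$. Hence $\tau$ is nondecreasing, and

$$\tau(2u)\le2\tau(u),\qquad n^{-2/3}\le\tau(u)\le\tau(1)=n^{-1/2}.\tag{5}$$

The *depth* of $v$ with respect to $B$ is

$$\lambda_B(v)=\pi_B(v)/\tau(D_B(v)).$$

Let $\hat B(y,v)$ minimize $\Delta(y,B)$, to within $1/n$, over all $B\in\mathcal B$ with $\lambda_B(v)\ge1$. Any choice is allowed that depends on $y$ only through the indicators $1\{Y_t\le y\}$. Our estimate is

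$$\hat m(v)=\inf\{y:v\in\hat B(y,v)\}.\tag{6}$$

For a given $v$, it requires at most $n+1$ searches, each over at most $\bar k$ endpoints.

## IV. Convergence of the Algorithm

*Theorem 1:* Let (A)–(D) hold. Then

$$\sup_{|v|\le R}|\hat m(v)-m(v)|=O_P(r_n).$$

*Proof:* Let $F$ be the distribution function of $Y_t$, let $F_n$ be its empirical version, and put $u(y)=\min(F(y),1-F(y))$. By Lemma 4 in the Appendix,

$$T=1+\sup_y\frac{\Delta(y,A_y)}{\tau(u(y))}=O_P(1),$$

and, with probability tending to one,

$$Tn^{-1/2}+\sup_y|F_n(y)-F(y)|\le n^{-1/3}.\tag{7}$$

We also need the hidden signal to be sufficiently rich. For each $\theta\in\Theta$, choose small open intervals around $2\bar k+1$ points of the support of $W_t$. The probability of an open interval is lower semicontinuous in $\theta$. By compactness, finitely many such choices serve all of $\Theta$, and also the truncated responses for large $n$. Theorem 2 gives $\max_t|\hat W_t-W_t|=\tilde O_P(n^{-1/2})$. Enlarge the intervals slightly and apply Chebyshev's inequality to the counts. With probability tending to one, we obtain $2\bar k+1$ intervals in $[-C_0,C_0]$, at least $c_0$ apart, each containing at least $c_0n$ of the $\hat W_t$. The rest of the argument is deterministic, on the event that this property and (7) hold.

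Fix $|v|\le R$ and a regular level $y$. Write $A=A_y$, $B=\hat B(y,v)$ and $u=u(y)$. Suppose that the decision is wrong, i.e., that $v$ belongs to exactly one of $A$ and $B$. We claim that

$$\lambda_A(v)\le CT^2.\tag{8}$$

We may assume $\lambda_A(v)\ge1$. Then $A$ takes part in the minimization, so both $\Delta(y,A)$ and $\Delta(y,B)$ are at most $T\tau(u)$. For $g=G_A-G_B$, this gives

$$\Big|\frac1n\sum_t\psi(\hat W_t)^jg(\hat W_t)\Big|\le2T\tau(u),\qquad0\le j\le\bar k.$$

By Lemma 2, $g$ changes sign at no more than $\bar k$ points $\zeta_i$. The function $g(w)\prod_i(\psi(w)-\psi(\zeta_i))$ has constant sign. Expanding the product, we find

$$\frac1n\sum_t|g(\hat W_t)|\prod_i|\psi(\hat W_t)-\psi(\zeta_i)|\le2^{\bar k+1}T\tau(u).$$

At least $\bar k+1$ of our intervals are at distance $c_0/2$ or more from every $\zeta_i$. On them the product is at least $c$, so each contains a point at which $|g|\le CT\tau(u)$. Lemma 2 now yields

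$$\pi_A(v)\pi_B(v)\le CT^2\tau(u)^2.\tag{9}$$

Let $S$ be either $A$ or $B$. If $D_S(v)<1$, then $n^{-1}\sum_tG_S(\hat W_t)$ is within $D_S(v)$ of $0$ or $1$, because $\phi\le1/2$. The term $j=0$ of (4), together with (7), shows that $u\le D_S(v)+n^{-1/3}$. By (5), $\tau(u)\le2\tau(D_S(v))$. This inequality is trivial if $D_S(v)=1$. Thus (9) implies $\lambda_A(v)\lambda_B(v)\le CT^2$. Since $\lambda_B(v)\ge1$, (8) follows.

By (7), $CT^2<\sqrt n$ for large $n$. Lemma 3 then shows that a wrong decision at a regular level is possible only if $|m(v)-y|\le CT^2r_n$. The set in (6) is a finite union of intervals of positive length, and regular levels are dense. Therefore $|\hat m(v)-m(v)|\le CT^2r_n$ for all $|v|\le R$. ■

The rate involves the true multiplicity $k$. A generous bound $\bar k$ affects only the constant.

## V. Identification of the Dynamic Subsystem

Cross-correlation fails for many noninvertible characteristics. For example, it vanishes when $m$ is even and the input is symmetric. We use (3) at the level $y_0$ instead.

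Let $\Gamma$ be the set of pairs $\gamma'=(\vartheta,B)$ such that

$$\vartheta_1\ge0,\qquad|\vartheta_i|\le2Ri^{-2}\ \text{ for all } i,\qquad B\in\mathcal T(2R).$$

The *type* of $B$ records its number of endpoints and whether it is unbounded to the left. Within a type, we identify $B$ with its vector of endpoints and use the $\ell^2$ distance. Pairs of different types are assigned distance one. Then $\Gamma$ is a finite union of compact convex sets.

Put $g_{\gamma'}(x)=G_B(\vartheta^Tx)$. Let $\hat\gamma=(\hat\theta,\hat A)$ minimize

$$Q_n(\gamma')=\frac1n\sum_{t=1}^n\left[1\{Y_t\le y_0\}-g_{\gamma'}(X_t)\right]^2$$

over those $\gamma'\in\Gamma$ for which $\vartheta_i=0$ when $i>p$.

*Theorem 2:* Let (A), (B) and (D) hold. Then $|\hat\theta-\theta|=O_P(n^{-1/2}\log n)$. Moreover, for every fixed summable sequence $a_i\ge0$,

$$\sum_ia_i|\hat\theta_i-\theta_i|=O_P(n^{-1/2}).$$

*Proof:* Let $\gamma$ consist of the truncated response and $A_{y_0}$. By (3),

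$$EQ_n(\gamma')-EQ_n(\gamma)=E(g_{\gamma'}-g_\gamma)^2.$$

The parameter set has a grid of mesh $1/n$ with at most $(Cn)^{p+\bar k}$ points. The partial derivatives of $Q_n$ of orders up to three are $\tilde O_P(1)$, uniformly in the parameter. Hoeffding's inequality on each of the $p$ subsequences, and a union bound over the grid, give

$$\sup|Q_n-EQ_n|=\tilde O_P(n^{-1/2}).$$

We apply Lemma 5, noting that truncation moves the true parameter by only $O(\rho^p)$. Its second inequality gives $|\hat\gamma-\gamma|=\tilde O_P(n^{-1/4})$. Its first shows that, for large $n$, the eigenvalues of

$$H=E\,\nabla g_\gamma(X_1)\nabla g_\gamma(X_1)^T$$

are at least $c$. Gradients are taken with respect to the free parameters.

The point $\gamma$ is at distance at least $cp^{-2}$ from the boundary of the parameter set. With probability tending to one, $\hat\gamma$ is therefore an interior point of the same type, and $\nabla Q_n(\hat\gamma)=0$.

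By Chebyshev's inequality, $\nabla^2Q_n(\gamma)=2H+\tilde O_P(n^{-1/2})$. Along the segment from $\gamma$ to $\hat\gamma$, the Hessian is thus $2H+\tilde O_P(n^{-1/4})$. Also, $\nabla Q_n(\gamma)=-2H\xi$, where

$$\xi=H^{-1}\frac1n\sum_t\left[1\{Y_t\le y_0\}-g_\gamma(X_t)\right]\nabla g_\gamma(X_t).$$

Given the input, the summands are independent and centered. Hence $\operatorname{cov}\xi\preceq H^{-1}/n$, and every coordinate of $\xi$ has second moment at most $C/n$. Taylor's formula now gives

$$\hat\gamma-\gamma=\xi+\tilde O_P(n^{-3/4}).$$

Both assertions follow. ■

## VI. Optimality of the Rate

In this section the linear part is known. The input may be produced by any rule that does not depend on $m$ and for which the series in (1) converges. The rule may be random and may use past outputs. As usual, $Z_t$ is independent of all earlier inputs and outputs.

*Theorem 3:* Let $1\le k\le\bar k$ and $s,L>0$. There is $c>0$ such that, for all large $n$, every input rule and every estimate $m_n$,

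$$\sup_mP\Big\{\sup_{|v|\le1}|m_n(v)-m(v)|\ge cr_n\Big\}\ge\frac14.$$

The supremum is over all $m$ satisfying (C) and (D). Unless $k$ is even and $s=\kappa/2$, it may be restricted to functions with $k$ monotone pieces.

*Proof:* We first construct a pair of oscillations whose level sets have matching moments. Let $\sigma\in C^\infty(\mathbb R)$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'>0$ on $(0,1)$. For $z\in[0,1]$, put

$$x_i(z)=3i-(-1)^iz,\qquad i=1,\dots,k.$$

Define a continuous function $b$ by $b(x_i(z))=\sigma(z)$, and let it be locally constant elsewhere. It consists of $k$ smooth ramps, alternately rising and falling, separated by flat stretches.

Let $P_j(x)=\sum_i(-1)^ix_i^j$. The Jacobian determinant of $(P_1,\dots,P_k)$ is a nonzero multiple of a Vandermonde determinant, so it does not vanish along $x(z)$. For odd $k$, put $\chi\equiv1$. For even $k$, let $\chi$ be smooth and compactly supported in $(0,1)$, with $\chi(1/2)=1$. By the implicit function theorem, for small $\eta>0$ there is a curve $\tilde x(z)$, smooth in $(z,\eta)$ and equal to $x(z)$ at $\eta=0$, such that

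$$P_j(\tilde x)=P_j(x)\quad(j<k),\qquad P_k(\tilde x)=P_k(x)+\eta\chi(z).\tag{10}$$

The difference $\tilde x-x$ and each of its derivatives in $z$ are $O(\eta)$. Define $\tilde b$ from $\tilde x$ as $b$ was defined from $x$. Each derivative of $\tilde b$ is bounded uniformly in small $\eta$. By (10), some coordinate moves by at least $c\eta$ at $z=1/2$. Hence $\sup|\tilde b-b|\ge c\eta$.

Next choose a smooth $m_0$ which satisfies the smoothness bounds of (C) with $L/2$. For odd $k$, let it be nondecreasing, cross $y_0$ at $-2$, and equal a constant $m_*>y_0$ on $[-1,\infty)$. For even $k$, let it be unimodal, cross $y_0$ at $\pm2$, and equal its maximum $m_*$ on $[-1,1]$. For $h\le h_0=1/(3k+2)$ and a small fixed $a>0$, put

$$m(v)=m_0(v)+ah^sb(v/h),\qquad\tilde m(v)=m_0(v)+ah^s\tilde b(v/h).$$

Both functions satisfy (C) and (D) and have $k$ monotone pieces. Their uniform distance on $[0,1]$ is at least $c\eta h^s$.

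We now compare the two laws of $Y_t$ given $W_t=w$. They agree below $m_*$. For $0\le z<1$, the probability under $m$ of exceeding $m_*+ah^s\sigma(z)$ is

$$S(z)=\sum_i(-1)^i\Phi(hx_i(z)-w)+1\{k\text{ odd}\}.$$

Let $\tilde S$ be the analogous function. We have $-S'(z)\ge ch\phi(w)e^{-C|w|}$. Taylor's formula and (10) give

$$\tilde S(z)-S(z)=\frac{h^k}{k!}\Phi^{(k)}(-w)\,\eta\chi(z)+O\big(\eta h^{k+1}\phi(w)e^{C|w|}\big).\tag{11}$$

The derivative of the remainder in $z$ obeys the same bound.

For even $k$, the atoms at $m_*$ and $m_*+ah^s$ are unchanged. The chi-square divergence equals

$$\int_0^1\frac{(\tilde S'-S')^2}{|S'|}\,dz\le C\eta^2h^{2k-1}.$$

For odd $k$, the leading term of (11) does not depend on $z$, so this integral is at most $C\eta^2h^{2k+1}$. The two atoms now change, by $O(\eta h^k\phi(w)e^{C|w|})$. Their preimages contain $[-1,0]$ and $[1,2]$, respectively, so their masses are at least $c\phi(w)e^{-C|w|}$. They contribute at most $C\eta^2h^{2k}$.

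All these bounds are uniform in $w$. By the chain rule, the Kullback–Leibler divergence between the laws of the whole record is at most

$$Cn\eta^2h^\kappa\tag{12}$$

for every input rule.

If $s<\kappa/2$, take $h=n^{-1/\kappa}$ and let $\eta$ be a small constant. Otherwise take $h=h_0$ and $\eta=cn^{-1/2}$. In both cases (12) is at most $1/2$, so the total variation distance is at most $1/2$. Le Cam's two-point argument proves the theorem, apart from the iterated logarithm.

Finally, let $k$ be even and $s=k-1/2$. Put $h_j=h_0^j$, $v_1=0$, $v_{j+1}=v_j+4h_j$, and

$$m(v)=m_0(v)+a\sum_{j=1}^Jh_j^s\,b\big((v-v_j)/h_j\big).$$

Here $J$ is the largest index with $h_J^s\ge n^{-1/4}$, so it is of order $\log n$. Each copy of $b$ stands on a flat top of the preceding one. The multiplicity is therefore still $k$. The derivatives of the copies have disjoint supports, so (C) holds for a small $a$ independent of $J$.

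Let the $j$th alternative replace the $j$th copy by $\tilde b$, with $\eta=\epsilon r_nh_j^{-s}$. These alternatives modify $m$ on disjoint sets, and their mutual distances are at least $c\epsilon r_n$. The calculation leading to (12) applies at the levels of the $j$th copy, with $w-v_j$ in place of $w$. Since $\kappa=2s$, each alternative has divergence at most $C\epsilon^2\log\log n$ from $m$. For small $\epsilon$ this is less than $(\log J)/10$. Fano's inequality (see [14, Ch. 2]) completes the proof. ■

## VII. Final Remarks and Conclusion

The proofs explain the role of parity. Suppose that all $k$ solutions of $m(v)=y$ lie in an interval of length $h$. They can be rearranged so that the conditional probability of $\{Y_t>y\}$ changes by only $h^k$. For odd $k$, the level set is a half-line with a small defect, and this change competes with a sampling error of $n^{-1/2}$. For even $k$, the level set or its complement has probability of order $h$, and the error is only $(h/n)^{1/2}$. These two balances give $h=n^{-1/\kappa}$.

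A bound on the multiplicity cannot be dropped. Since the exponent in (2) tends to zero as $k$ grows, Theorem 3 excludes every polynomial rate over a full Hölder class.

The results rely on an exactly measured output and on white Gaussian internal noise. We make no claim for other noise models. The minimizations in Sections III and V are not convex, and we have not studied their numerical behavior. The constants in Theorems 1 and 2 come from compactness and are not explicit.

## Appendix

*Lemma 1:* Let $l\le\bar k$. Let $w_0<\dots<w_l$ lie in $[-C_0,C_0]$ and be at least $c_0$ apart. For any real $z_1<\dots<z_l$, there is a function $q(x)=\sum_{i=0}^la_ie^{w_ix}$, with $\sum|a_i|=1$, that changes sign exactly at the $z_i$ and satisfies

$$|q(x)|\ge c\prod_{i=1}^l\min(1,|x-z_i|),\qquad|x|\le R+1.$$

The constant depends only on $\bar k,R,c_0,C_0$.

*Proof:* A nonzero sum of $l+1$ real exponentials has at most $l$ real zeros, counted with multiplicity. Choose normalized coefficients so that $q$ vanishes at all $z_i$. These zeros are then simple, and there are no others.

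Suppose that no constant $c$ works. Take a sequence of counterexamples along which the $a_i$ and $w_i$ converge, and each $z_i$ converges in $[-\infty,\infty]$. Let $l_+$ zeros tend to $+\infty$ and $l_-$ to $-\infty$.

For $j>l-l_+$, apply $\prod_{i>j}(d/dx-w_i)$ to $q$. There are fewer than $l_+$ factors. By Rolle's theorem, the result still has a zero tending to $+\infty$. Its top coefficient is $a_j\prod_{i>j}(w_j-w_i)$, so $a_j\to0$. In the same way, $a_j\to0$ for $j<l_-$.

The limit of $q$ is therefore a nonzero exponential sum with at most $l-l_+-l_-$ real zeros. Divide $q$ by the product of $x-z_i$ over the $l-l_+-l_-$ bounded zeros. The quotients are entire and converge locally uniformly to a function without real zeros. They are eventually bounded away from zero on $[-R-1,R+1]$, a contradiction. ■

*Lemma 2:* Let $A,B\in\mathcal B$. Then $G_A-G_B$ changes sign at most $\bar k$ times. Suppose that $|G_A-G_B|\le\epsilon$ at $\bar k+1$ points of $[-C_0,C_0]$ that are at least $c_0$ apart. Then

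$$\pi_A(v)\pi_B(v)\le C\epsilon^2$$

for every $v\in[-R,R]$ that belongs to exactly one of $A$ and $B$.

*Proof:* Put $f=1_A-1_B$, disregarding its values at the endpoints. Call the maximal open intervals on which $f$ is a nonzero constant its *components*. Each finite endpoint of a component belongs to $\partial A$ or $\partial B$. An endpoint shared by two components belongs to both. At most two components are unbounded, so there are at most $\bar k+1$ in all. Convolution with a Gaussian density does not increase the number of sign changes [8]. This proves the first assertion.

For the second, we may assume $v\notin\partial A\cup\partial B$. Let the components be $E_0\ni v$ and $E_1,\dots,E_l$. For $i\ge1$, let $z_i$ be the endpoint of $E_i$ nearest to $v$. Apply Lemma 1 to those $z_i$ for which $f$ has opposite signs on $E_i$ and on the next component towards $v$. Take the $w_i$ from the given points. Then $fq$ has constant sign. Since $\phi(x)e^{wx}=e^{w^2/2}\phi(x-w)$, we have $\int|fq|\phi\le C\epsilon$. Consequently,

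$$\int_{v-1}^{v+1}|f(x)|\prod_{i=1}^l\min(1,|x-z_i|)\,dx\le C\epsilon.\tag{13}$$

Including the unselected $z_i$ has only decreased the integrand.

Put

$$a_i=\min\Big(1,\inf_{x\in E_i}|x-v|\Big),\qquad b_i=\min\Big(1,\sup_{x\in E_i}|x-v|\Big).$$

Call $E_i$ *long* if $b_i\ge2a_i$. The component $E_0$ is long. Let $b$ be the largest $b_i$ among the long components. The corresponding component contains an interval of length $b/2$ within $[v-b,v+b]$. Delete from this interval all points within $b/(8\bar k)$ of some $z_i$. A set of measure at least $b/4\ge b_0/4$ remains.

On this set, $|x-z_i|\ge\max(b/(8\bar k),\,a_i-b)$. Hence

$$\min(1,|x-z_i|)\ge c\max(b,a_i)\ge cb_i/2.$$

The last step uses $b_i\le b$ for long components and $b_i<2a_i$ for the others. Thus (13) gives $\prod_{i=0}^lb_i\le C\epsilon$.

For an unbounded component, $b_i=1$. For a bounded one, $b_i^2$ is at least the product of $\min(1,|x-v|)$ over its two endpoints. By the description of the endpoints above, $\prod_ib_i^2\ge\pi_A(v)\pi_B(v)$. ■

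*Lemma 3:* Let (C) hold, let $y$ be regular, and let $|v|\le R$. If $\lambda_{A_y}(v)\le M$, where $1\le M<\sqrt n$, then $|m(v)-y|\le CMr_n$.

*Proof:* We may assume $s\le k$, since for $s>k$ condition (C) holds also with $s=k$ and the rate is the same. We may also assume $v\notin\partial A_y$.

Order the endpoints $x_1,x_2,\dots$ by their distance from $v$. Put $d_i=\min(1,|x_i-v|)$, and complete the list with ones to length $k$. For $t=j+\delta\le k$, with $j$ an integer and $0<\delta\le1$, let

$$\Pi(t)=d_1\cdots d_j\,d_{j+1}^\delta.$$

The $d_i$ are nondecreasing, so $\Pi(t)^{1/t}$ is nondecreasing in $t$. By hypothesis, $\Pi(k)\le Mn^{-1/2}<1$. The number $j$ of endpoints at distance less than one is therefore positive.

We first show that $|m(v)-y|\le C\Pi(s)$. The function $f=m-y$ vanishes at the endpoints. If $j\le\nu$, the remainder formula for interpolation at $x_1,\dots,x_j$ gives $|f(v)|\le Ld_1\cdots d_j=L\Pi(s)$. If $j>\nu$, it gives

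$$|f(v)|=|f^{(\nu)}(\xi)|\,d_1\cdots d_\nu/\nu!$$

for some $\xi$ with $|\xi-v|\le d_{\nu+1}$. By Rolle's theorem, $f^{(\nu)}$ has a zero within $d_{\nu+1}$ of $v$. Thus $|f^{(\nu)}(\xi)|\le L(2d_{\nu+1})^\alpha$, as required.

It remains to bound $\Pi(s)$. For odd $k$, we have $\Pi(s)\le\Pi(k)^{s/k}\le Mr_n$.

Let $k$ be even. If $d_k<1$, then $A_y$ has exactly $k$ endpoints, and $D_{A_y}(v)=d_k$. If $d_k=1$, then $\tau(D_{A_y}(v))\le\tau(d_k)$. In either case, $\Pi(k)\le M\tau(d_k)$.

Put $h=n^{-1/(2k-1)}\in\mathcal H$. If $d_k\le h$, then $\Pi(s)\le h^s\le Cr_n$. If $d_k>h$, put $\beta=\min(1,k-s)$. Then

$$\Pi(k-\beta)=\Pi(k)\,d_k^{-\beta}\le Mn^{-1/2}d_k^{1/2-\beta}\omega(d_k)^{1/2}.\tag{14}$$

There are three cases.

* If $s<k-1/2$, then $\beta>1/2$. As $\omega(d_k)\le\log(e+\log(d_k/h))$, the right side of (14) is at most $CMh^{k-\beta}$. Since $s\le k-\beta$, we get $\Pi(s)\le CMh^s$.
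* If $s>k-1/2$, then $\beta<1/2$ and $k-\beta=s$. As $\omega(d_k)\le\log(e+\log(1/d_k))$, we get $\Pi(s)\le CMn^{-1/2}$.
* If $s=k-1/2$, then $\beta=1/2$, and we use $\omega\le C\log\log n$. ■

*Lemma 4:* Under (A), (B) and (D), with the notation of Section IV,

$$\sup_y\frac{\Delta(y,A_y)}{\tau(u(y))}=O_P(1),\qquad\sup_y|F_n(y)-F(y)|=\tilde O_P(n^{-1/2}).$$

*Proof:* Write $I_t=1\{Y_t\le y\}$. For independent pairs $(\xi_t,Y_t)$ and $q\ge2$,

$$\Big\|\sup_y\Big|\sum_t(\xi_tI_t-E\xi_tI_t)\Big|\Big\|_q\le4\sqrt q\,\Big\|\Big(\sum_t\xi_t^2\Big)^{1/2}\Big\|_q.\tag{15}$$

To see this, symmetrize, order the terms by $Y_t$, and apply the inequalities of Doob and Khintchine. The same bound holds for $1\{Y_t>y\}$. Using (15) on each of the $p$ subsequences proves the second assertion.

For the first, fix $j$ in (4) and consider levels with $u=F(y)\le1/2$. The other levels are treated by taking complements, which changes only the sign of the sum. Put

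$$K_t(w)=\psi(w)^j[I_t-G_{A_y}(w)].$$

Its first two derivatives are bounded by $C$. By Theorem 2, the average in (4) equals, uniformly in $y$,

$$\frac1n\sum_tK_t(W_t)+\sum_{i\le p}(\hat\theta_i-\theta_i)\,\frac1n\sum_tK_t'(W_t)U_{t-i}+\tilde O_P(n^{-1}).\tag{16}$$

Terms of order $\tilde O_P(n^{-1})$ are negligible by (5).

Consider the second term. We have

$$G_{A_y}(W_t)=E[I_t\mid\text{input}],\qquad G'_{A_y}(W_t)=E[Z_tI_t\mid\text{input}].$$

By (15) on the subsequences and Jensen's inequality, each inner average differs from its mean by a quantity whose supremum over $y$ has $L^2$ norm at most $C\sqrt{p/n}$. Replacing the averages by their means thus costs $\tilde O_P(n^{-1})$. The means are

$$\mu_i=-E\big[\psi(W_t)^jG'_{A_y}(W_t)U_{t-i}\big].$$

The function $\psi^jG'_{A_y}$ is Lipschitz, uniformly in $y$, and $U_{t-i}$ is centered and independent of $W_t-\theta_iU_{t-i}$. Hence $|\mu_i|\le C|\theta_i|$. Hölder's inequality gives $|G'_{A_y}|\le CG_{A_y}^{3/4}$, and then $|\mu_i|\le Cu^{3/4}$. Together these bounds imply $|\mu_i|\le C\rho^{i/3}\sqrt u$. By Theorem 2,

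$$\sum_i|\hat\theta_i-\theta_i||\mu_i|\le\sqrt u\,O_P(n^{-1/2})\le\tau(u)\,O_P(1),$$

uniformly in $y$.

For the first term of (16), let $a$ run over the numbers $1,1/2,1/4,\dots$ that are at least $n^{-1/3}$. Let $S_a$ be the supremum of its absolute value over the levels with $F(y)\le a$. Apply (15) conditionally on the input, with

$$\xi_t=\psi(W_t)^j1\{F(Y_t)\le a\},\qquad q=2\omega(a).$$

The number $N$ of indices with $F(Y_t)\le a$ is a sum of $p$ binomial variables and has mean at most $na$. Hence $\|N\|_q\le C(na+pq)\le Cna$, and so $\|S_a\|_q\le C_1\tau(a)$. For $x\ge eC_1$, Markov's inequality gives

$$P\{S_a>x\tau(a)\}\le(C_1/x)^{2\omega(a)}\le(eC_1/x)^2e^{-2\omega(a)}.$$

By the definition of $\omega$, $\sum_ae^{-2\omega(a)}\le C$. Therefore $\max_aS_a/\tau(a)=O_P(1)$. For each $y$, use the smallest $a\ge F(y)$, for which $\tau(a)\le2\tau(u)$ by (5). ■

*Lemma 5:* Let (A) and (B) hold. Evaluate $g_\gamma$ at an infinite sequence $\mathbf u=(u_1,u_2,\dots)$ of independent copies of $U_0$. There is $c>0$ such that

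$$E(e^T\nabla g_\gamma)^2\ge c|e|^2,\qquad E(g_{\gamma'}-g_\gamma)^2\ge c|\gamma'-\gamma|^2$$

for all $\gamma=(\theta,A)\in\Theta\times\mathcal T(R)$, all square summable directions $e$, and all $\gamma'\in\Gamma$.

*Proof:* We use the following fact repeatedly. A finite sum of terms of the form $P(x)\exp Q(x)$, with real polynomials $P$ and $Q$, either vanishes identically or has finitely many real zeros. Indeed, it is analytic, and after collecting terms, one term dominates at each end of the line.

Put $W=\theta^T\mathbf u$, and let $x_j$ be the endpoints of $A$. For $e=(a,f)$,

$$e^T\nabla g_\gamma=G_A'(W)\,a^T\mathbf u+\sum_j\pm f_j\phi(W-x_j).\tag{17}$$

*Step 1: the map (17) is injective.* Suppose that (17) vanishes almost surely. Division by $\phi(W)$ gives $P(W)a^T\mathbf u+Q(W)=0$. Here $P$ and $Q$ are combinations of the functions $\exp(x_jw)$, and all coefficients of $P$ are nonzero. In particular, $Q/P$ has a finite limit at $+\infty$.

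Fix $i$ such that $W-\theta_iu_i$ has infinite support. Let $b\ne b'$ be support points of the input. Compare the identity for two independent values of $u_i$ and use continuity. With $w_1=w+\theta_ib$ and $w_2=w+\theta_ib'$, we obtain

$$a_i(b-b')P(w_1)P(w_2)+Q(w_1)P(w_2)-Q(w_2)P(w_1)=0$$

for infinitely many $w$, and hence for all $w$. Dividing by $P(w_1)P(w_2)$ and letting $w\to\infty$ gives $a_i=0$.

This covers every $i$, unless the input has infinite support and $\theta_1$ is the only nonzero coefficient. In that case it covers $i\ge2$. Then $a_1xP(\theta_1x)+Q(\theta_1x)$ has infinitely many zeros, which forces $a_1=0$. Thus $a=0$. It follows that $Q\equiv0$ and $f=0$.

*Step 2: the first inequality.* Suppose that it fails. By compactness and the finite fourth moment of the input, there are a fixed $\gamma$ and unit vectors $e^{(r)}=(a^{(r)},f^{(r)})$ for which (17) tends to zero in $L^2$. The map (17) is bounded and injective, so $e^{(r)}\to0$ weakly. Hence $f^{(r)}\to0$, every coordinate of $a^{(r)}$ tends to zero, and $|a^{(r)}|\to1$. Approximating $W$ by a finite sum and using independence, we find

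$$E\big[G_A'(W)^2(a^{(r)T}\mathbf u)^2\big]\to E[G_A'(W)^2]\,EU_0^2.$$

The limit is positive, since $G_A'$ has finitely many zeros. This is a contradiction.

*Step 3: global identifiability.* Let $\gamma'=(\vartheta,B)$ and $W'=\vartheta^T\mathbf u$. Suppose that $G_A(W)=G_B(W')$ almost surely. We claim that, for some constants $(\beta,\beta')\ne(0,0)$, almost surely

$$G_A(W+\beta x)=G_B(W'+\beta'x)\quad\text{for all }x\in\mathbb R.\tag{18}$$

If the input has infinite support, fix all coordinates but $u_1$. As a function of $u_1$, the difference $G_A(W)-G_B(W')$ has infinitely many zeros. So does its derivative, which must therefore vanish identically. This gives (18) with $(\beta,\beta')=(\theta_1,\vartheta_1)$.

If the support is finite, the equality holds for every input sequence, by continuity. Choose indices $i\to\infty$ with $\theta_i\ne0$, along which the direction of $(\theta_i,\vartheta_i)$ converges to a unit vector $(\beta,\beta')$. Change the $i$th input, divide by $|(\theta_i,\vartheta_i)|$, and pass to the limit. This gives $\beta G_A'(W)=\beta'G_B'(W')$ for every input sequence. Repeating the argument yields $\beta^jG_A^{(j)}(W)=\beta'^jG_B^{(j)}(W')$ for all $j$. Both functions are entire, so (18) follows.

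Differentiate (18) in $x$. Normal densities with different means or variances are linearly independent. Hence $|\beta|=|\beta'|\ne0$, and the finite sets $(\partial A-W)/\beta$ and $(\partial B-W')/\beta'$ coincide. Comparing their averages shows that $W/\beta-W'/\beta'$ is constant, so $\vartheta=(\beta'/\beta)\theta$. Since $\theta_1>0$ and $\vartheta_1\ge0$, we have $\beta'=\beta$ and $\vartheta=\theta$. Now (18) gives $A=B$.

*Step 4: the second inequality.* Within a type,

$$\|g_{\gamma'}-g_\gamma-(\gamma'-\gamma)^T\nabla g_\gamma\|_2\le C|\gamma'-\gamma|^2.$$

Together with Step 2, this proves the inequality when $|\gamma'-\gamma|$ is below a fixed constant. The remaining pairs form a compact set. On it, $E(g_{\gamma'}-g_\gamma)^2$ is continuous and, by Step 3, positive. ■

## References

[1] W. Greblicki, "Nonparametric identification of Wiener systems," *IEEE Transactions on Information Theory*, vol. 38, pp. 1487–1493, 1992.

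[2] W. Greblicki, "Nonparametric approach to Wiener system identification," *IEEE Transactions on Circuits and Systems I*, vol. 44, pp. 538–545, 1997.

[3] W. Greblicki, "Nonparametric input density-free estimation of the nonlinearity in Wiener systems," *IEEE Transactions on Information Theory*, vol. 56, pp. 3575–3580, 2010.

[4] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge: Cambridge University Press, 2008.

[5] A. Hagenblad, L. Ljung, and A. Wills, "Maximum likelihood identification of Wiener models," *Automatica*, vol. 44, pp. 2697–2705, 2008.

[6] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Annals of Statistics*, vol. 46, pp. 2844–2870, 2018.

[7] J. L. Horowitz, "Semiparametric estimation of a regression model with an unknown transformation of the dependent variable," *Econometrica*, vol. 64, pp. 103–137, 1996.

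[8] S. Karlin, *Total Positivity*, vol. I. Stanford: Stanford University Press, 1968.

[9] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*. Providence: American Mathematical Society, 1977.

[10] A. Meister, "Nonparametric Berkson regression under normal measurement error and bounded design," *Journal of Multivariate Analysis*, vol. 101, pp. 1179–1189, 2010.

[11] G. Mzyk, "A censored sample mean approach to nonparametric identification of nonlinearities in Wiener systems," *IEEE Transactions on Circuits and Systems II*, vol. 54, pp. 897–901, 2007.

[12] M. Pawlak, Z. Hasiewicz, and P. Wachel, "On nonparametric identification of Wiener systems," *IEEE Transactions on Signal Processing*, vol. 55, pp. 482–492, 2007.

[13] Q. Song and H.-F. Chen, "Identification of Wiener systems with internal noise," *Journal of Systems Science and Complexity*, vol. 21, pp. 378–393, 2008.

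[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[15] L. Y. Wang, J.-F. Zhang, and G. G. Yin, "System identification using binary sensors," *IEEE Transactions on Automatic Control*, vol. 48, pp. 1892–1907, 2003.

[16] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Annals of Statistics*, vol. 48, pp. 1981–2007, 2020.

[17] L.-P. Zhu, L.-X. Zhu, and Z.-H. Feng, "Dimension reduction in regressions through cumulative slicing estimation," *Journal of the American Statistical Association*, vol. 105, pp. 1455–1466, 2010.
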